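\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\port}{\mathrm{port}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{headings}

\title{Deterministic $d^{o(n)}$ Time for CSPs of Fixed Arity with up to
  $n^{1/(\log\log n)^{1+\alpha}}$ Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Scheder~\cite{Scheder10} solves $(d,k)$-CSP on $n$ variables
  deterministically in time
  $\bigl(\frac{d(k-1)}{k}\cdot\frac{k^d}{k^d-1}\bigr)^n\poly(n)$, where
  $d$ is the number of colors and $k$ the arity. The recent refutations
  of the exponential time hypothesis give time $2^{o(n)}$ for constant
  $d$ and $k$, but their bounds deteriorate as $d$ grows. For every
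  fixed $k$, we give a deterministic algorithm that counts the
  satisfying assignments in time $d^{o(n)}$ whenever
  $\log d=o\bigl(\log n/(\log\log n\,(\log\log\log n)^2)\bigr)$. This
  includes $d\le n^{1/(\log\log n)^{1+\alpha}}$ for every fixed
  $\alpha>0$. The number of constraints is unrestricted. The algorithm
  gives the variables positions in a Hamming space and rewrites the
  constraints so that each reads only nearby variables. We do not
  improve the best bound for constant $d$, and we do not reach
  $d=n^{\Omega(1)}$.
\end{abstract}

\section{Introduction}

A $(d,k)$-CSP formula has variables $x_1,\dots,x_n$ that range over a
set $[d]$ of $d\ge2$ \emph{colors}. It is a conjunction of
\emph{constraints}, each a disjunction of at most $k$ literals
$(x_i\ne c)$. Any relation on $k$ variables can be written in this way,
with one constraint per forbidden tuple. Exhaustive search decides
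satisfiability by trying $d^n$ assignments. Throughout, $k\ge2$ is
fixed and $d$ may grow with $n$. No constraint is repeated, so the
input has size $\poly(nd)$. We write $\log$ for the binary logarithm.\\

Sch\"oning's random walk~\cite{Schoening99} solves the problem in time
$(d(k-1)/k)^n\poly(n)$. The deterministic local search of Dantsin et
al.~\cite{dantsin} has the larger base $dk/(k+1)$.
Scheder~\cite{Scheder10} lowered the deterministic base to
$\frac{d(k-1)}{k}\cdot\frac{k^d}{k^d-1}$, and Moser and
Scheder~\cite{MS11} brought it arbitrarily close to Sch\"oning's. Later
work improved the deterministic bound for $d=2$~\cite{Liu18} and the
randomized bound for larger $d$~\cite{HHMMSS16}. The bases for general
$d$ remained proportional to $d$. Traxler~\cite{Traxler08} had shown
that a base of $d^{\Omega(1)}$ is necessary under the exponential time
hypothesis.\\

That hypothesis was refuted in October 2026 by
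OpenAI~\cite{OpenAI26} and by Claude (Anthropic)~\cite{Claude26}; see
also Mazor and Pass~\cite{MP26}. Our description of these preprints
follows the accounts in~\cite{Gaspers26,Majdoddin26}. For fixed $w$, a
CNF formula of width $w$ on $N$ variables can now be solved in time
$2^{O(w^2N\log\log N/\sqrt{\log N})}$. Writing colors in binary, this
gives time $2^{o(n)}$ for $(d,k)$-CSP with constant $d$. The encoding
has width $k\lceil\log d\rceil$, however. Even if the bound is applied
as it stands to growing widths, it stops beating exhaustive search
before $\log d$ reaches $(\log n)^{1/4}$. We obtain time $d^{o(n)}$
until $\log d$ is within a factor $(\log\log n)^{1+o(1)}$ of $\log n$.

\begin{theorem}\label{thm-main}
  For every $k\ge2$ there are constants $c_k>0$ and $n_k$ and a
  deterministic algorithm with the following property. Let $n\ge n_k$,
  let $\ell=\log\log n$, and let $(\log n)^{-1/5}\le\eps\le1$. If
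  \begin{equation}\label{eq-range}
    \log d\ \le\ c_k\,\frac{\eps^2\log n}{\ell\,\log^2(\ell/\eps)}\ ,
  \end{equation}
  then the algorithm, given $\eps$ and a $(d,k)$-CSP formula on $n$
  variables, counts the satisfying assignments in time $d^{\eps n}$.
\end{theorem}

For $\eps\ge1/\ell$ we have $\log(\ell/\eps)\le2\log\ell$. So $\eps$
can tend to zero whenever $\log d=o(\log n/(\ell\log^2\ell))$, which is
the statement in the abstract. The table compares the bases of
deterministic running times for fixed $k$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c||c|c|c}
  $d$ & local search~\cite{Scheder10,MS11} & algorithms of 2026
      & this paper\\ \hline
  constant & $\Theta(d)$ & $1+O(\ell/\sqrt{\log n})$
      & $1+O((\log n)^{-1/5})$\\ \hline
  $2^{\sqrt{\log n}}$ & $\Theta(d)$ & $d^{1-\delta_k}$
      & $d^{(\log n)^{-1/5}}$\\ \hline
  $n^{1/\ell^{1.01}}$ & $\Theta(d)$ & $d^{1-\delta_k}$ & $d^{o(1)}$
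\end{tabular}
\end{center}

Here $\delta_k>0$ is a constant. The entries $d^{1-\delta_k}$ come from
the hyperclique algorithms of Alman, Li, Pant, Pratt and
Williams~\cite{ALPPW26} and of Fischer~\cite{Fischer26}, after
splitting the variables into $k+1$ groups. They hold for every $d$.
Another bound for arbitrary domains is due to
Gaspers~\cite[Theorem~27]{Gaspers26}. It gives time $d^{o(n)}$ if the
constraints use only $o(n\sqrt{\log n})$ distinct sets of variables,
whereas a general formula may use $\binom nk$ of them.\\

Our algorithm applies one linear identity twice. The identity lets a
constraint read nearby variables in place of distant ones, once a short
syndrome has been guessed. The first application turns the formula into
a system of large constraints, in which each variable occurs only
$(\log n)^{O(1)}$ times. From then on the number of colors plays no
role. The second application splits the count of that system into
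terms. For each term there is a linear order of the variables in which
almost all reads are short, and dynamic programming along this order
evaluates the term.\\

The identity itself is not new. Replacing the flip of all bits by a
polynomial in single-bit flips, with a correction of small rank, is the
idea of~\cite{OpenAI26}, as summarized in~\cite[Remark~9]{Gaspers26}.
The interpolation on the middle layers of the cube behind it appears in
Alman and Williams~\cite{AW17}. The idea of evaluating each term of a
signed sum along its own cut also comes from the
refutations~\cite{Claude26,OpenAI26}. Random projections are a standard
source of vertex separators; see for example~\cite{LRV13}. Our
contribution consists of the two reductions in
Propositions~\ref{prop-reduce} and~\ref{prop-sweep} and their
combination. The only algorithm we use without proof is the
sparsification lemma.

\subsection*{Organization of this paper}

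Section~\ref{sec-tools} recalls sparsification and proves the identity
in the form we need. Section~\ref{sec-hamming} uses the Hamming
distance over a large alphabet to reduce the number of occurrences of
each variable. Section~\ref{sec-euclid} uses a Euclidean distance to
solve the resulting systems, and then proves Theorem~\ref{thm-main}.
The appendix constructs the Euclidean embedding.

\section{Sparsification and Short Wires}
\label{sec-tools}

The sparsification lemma is due to Impagliazzo, Paturi and
Zane~\cite{IPZ01}, and its counting version to Dell et
al.~\cite{DHMTW14}. The following quantitative form is
\cite[Lemma~6.3]{OpenAI26}, as stated in~\cite[Lemma~4 and
(1)]{Gaspers26}.

\begin{lemma}[\cite{IPZ01,DHMTW14,OpenAI26}]\label{lem-sparse}
  For every $k\ge2$ there is a deterministic algorithm that, given a
  $k$-CNF formula on $\nu$ variables and
  $\delta\in\{\frac12,\frac14,\dots\}$, outputs a list of $k$-CN\!F
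  formulas on the same variables in time
  $2^{\delta\nu}(\nu/\delta)^{O_k(1)}$. Their sets of satisfying
  assignments partition that of the input. In each of them, every
  variable occurs in $O_k((\delta^{-1}\log(2/\delta))^{k-1})$ clauses.
\end{lemma}

A \emph{$(k,B)$-polynomial} is a sum of products, each with between $1$
and $k$ factors. Every factor is a $\{0,1\}$-valued function of one
variable $x_i\in[d]$, and every variable appears in at most $B$ factors
altogether. Its values are integers between $0$ and $Bn$.

\begin{corollary}\label{cor-sparse}
  Let $d\le n$. In time $2^{n/\log n}\poly(n)$, a $(d,k)$-CSP formula
  can be turned into a list of $(k,B)$-polynomials with
  $B=O_k((d\log n)^{2k})$, whose zero sets in $[d]^n$ partition its set
  of satisfying assignments.
\end{corollary}
\begin{proof}
  Introduce $nd$ Boolean variables $b_{i,c}$, and replace each literal
  $(x_i\ne c)$ by $\neg b_{i,c}$. Apply Lemma~\ref{lem-sparse} with
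  $1/(2d\log n)<\delta\le1/(d\log n)$, and discard every formula that
  contains the empty clause. In each remaining formula, substitute the
  truth value of $x_i=c$ for $b_{i,c}$. The number of violated clauses
  is then a $(k,B)$-polynomial: a clause contributes the product of the
  indicators that its literals are false. \qed
\end{proof}

\subsection*{Wires}

Let $G=(\F_2^a)^R$. We view its elements, called \emph{positions}, as
words of length $R$ over an alphabet of size $2^a$. We write $d_H$ for
the Hamming distance between such words. A \emph{wire} $e$ has a
\emph{source} $\src(e)\in G$ and a \emph{port} $\port(e)\in G$, and it
carries a value $z_e$ in a prime field $\F_p$. The value is known at
the source and needed at the port. The \emph{load} of a set of wires is
the largest number of them that share both source and port.

\begin{lemma}\label{lem-short}
  Let $p>\max(R,2)$ be prime, let $T\ge0$ be an integer, and consider a
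  set of wires of load at most $\lambda$. There are a linear map
  $\sigma$ from the vectors $z=(z_e)$ to $\F_p^s$, where
  $$s\ \le\ 2\exp(-T^2/(2R))\,\lambda|G|^2\ ,$$
  linear forms $\rho_e$ on $\F_p^s$, and coefficients $c_{ee'}\in\F_p$,
  such that for all $z$ and $e$,
  \begin{equation}\label{eq-short}
    z_e=\rho_e(\sigma(z))+\sum_{e'}c_{ee'}z_{e'}\ .
  \end{equation}
  Moreover, $c_{ee'}=0$ unless $d_H(\port(e),\src(e'))\le T$. These
  objects can be computed in time polynomial in $\lambda|G|$ and
  $\log p$.
\end{lemma}
\begin{proof}
  We may assume that $\lambda$ is an integer. Add wires of value $0$
  until each ordered pair of positions has exactly $\lambda$ wires. Fix
  $g\in G$ and $j\le\lambda$, and let $y(u)$ be the value of the $j$-th
  wire with source $u$ and port $u+g$. We treat each of these
  $\lambda|G|$ families separately.

  For $S\subseteq[R]$, let $g_S$ agree with $g$ on $S$ and be zero
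  elsewhere. For a character $\chi:G\to\{\pm1\}$, let $w(\chi)$ be the
  number of $i$ with $\chi(g_{\{i\}})=-1$, so that
  $\chi(g)=(-1)^{w(\chi)}$. Let $R'$ be the number of nonzero letters
  of $g$. For a uniformly random $\chi$, the number $w(\chi)$ is
  binomial with parameters $R'$ and $1/2$. Call $\chi$ \emph{atypical}
  if $|w(\chi)-R'/2|>T/2$. By Hoeffding's inequality, at most
  $2\exp(-T^2/(2R))|G|$ characters are atypical.

  On the other characters, $w$ takes at most $T+1$ values, and these
  are distinct in $\F_p$. Choose a polynomial over $\F_p$ of degree at
  most $T$ that equals $(-1)^w$ at these values. Substitute
  $w=\sum_i(1-\chi(g_{\{i\}}))/2$ and expand. This gives coefficients
  $c_S$ such that
  $$\chi(g)=\sum_{|S|\le T}c_S\,\chi(g_S)$$
  unless $\chi$ is atypical. With $\hat y(\chi)=\sum_u\chi(u)y(u)$,
  Fourier inversion yields
  $$y(u+g)-\sum_{|S|\le T}c_S\,y(u+g_S)
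    =\frac1{|G|}\sum_{\chi\text{ atypical}}\hat y(\chi)\chi(u)
    \Bigl(\chi(g)-\sum_{|S|\le T}c_S\chi(g_S)\Bigr)\ .$$
  Here $y(u+g)$ is the value of the wire with port $u$, and $y(u+g_S)$
  is the value of a wire whose source is within distance $T$ of $u$.
  Let $\sigma(z)$ list the numbers $\hat y(\chi)$ for all families and
  their atypical characters. \qed
\end{proof}

We call $\sigma(z)$ the \emph{syndrome}. To keep it short we need a
small load, which a greedy placement provides.

\begin{lemma}\label{lem-place}
  Let a set of wires be divided into $M\ge1$ bundles of at most
  $\kappa$ wires each. Suppose that all sources, or all ports, are
  already placed, with at most $P$ of them per position, where
  $P\ge|G|$. In polynomial time we can give each bundle a position,
  serving as the other end of all its wires, so that the load is at
  most $3\kappa P/|G|$ and each position receives at most $4M/|G|+1$
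  bundles.
\end{lemma}
\begin{proof}
  Place the bundles one at a time. Call a pair of positions \emph{full}
  if it already has at least $2\kappa P/|G|$ wires. Each position is
  the previously placed end of at most $|G|/(2\kappa)$ full pairs. So
  at most $|G|/2$ choices for the next bundle would add a wire to a
  full pair. At most $|G|/4$ positions already hold $4M/|G|$ or more
  bundles. Choose a position of neither kind. The final load is less
  than $2\kappa P/|G|+\kappa\le3\kappa P/|G|$. \qed
\end{proof}

\section{Hamming Distance and Sum Systems}
\label{sec-hamming}

A \emph{sum system} on $N$ Boolean variables consists of a group
$\Gamma=\Z_q^j$, a target $\gamma\in\Gamma$, and functions
$f_v:\{0,1\}^{S_v}\to\Gamma$ with \emph{scopes} $S_v\subseteq[N]$. Each
$f_v$ must be computable in time $\poly(N)$. A \emph{solution} is an
$x\in\{0,1\}^N$ with
$$\sum_vf_v(x|_{S_v})=\gamma\ .$$
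The \emph{degree} of the system is the largest number of scopes that
contain one variable. Functions with empty scope can be absorbed into
the target.

\begin{proposition}\label{prop-reduce}
  Let $Q$ be a $(k,B)$-polynomial on $[d]^n$, where $d,B\le n$. Let
  $a,b,h$ be positive integers such that $R=2hb$ satisfies $R\ge2k$ and
  $4^{aR}\le n$. Put
  $$N=n\lceil\log d\rceil\qquad\text{and}\qquad
    s_0=12kBn\exp(-R/(32k^2))\ .$$
  Then the number of zeros of $Q$ is the total number of solutions of
  at most $(2n^2)^{s_0}$ sum systems on $N$ variables. Each has degree
  at most $b4^h$, scopes of size at most $2N/2^{ah}$, and a group of
  order at most $(2n^2)^{s_0+2}$. Each can be constructed in time
  $\poly(n)$.
\end{proposition}
\begin{proof}
  Let $G=(\F_2^a)^R$, so $|G|^2\le n$. Choose a prime $q$ with
  $n^2<q\le2n^2$. Then $Q(x)=0$ if and only if $Q(x)\equiv0\pmod q$,
  and we work over $\F_q$.

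  Give each variable $x_i$ a position $\pos(i)$, with at most $2n/|G|$
  variables per position. For each factor in $Q$, create a wire that
  carries its value and has the position of its variable as source.
  The wires of one product form a bundle. Lemma~\ref{lem-place}, with
  $\kappa=k$ and $P=2Bn/|G|$, gives each product a port so that the
  load is at most $6kBn/|G|^2$. Apply Lemma~\ref{lem-short} with
  $T=\lfloor R/(2k)\rfloor\ge R/(4k)$. The syndrome has length
  $s\le s_0$. We denote it by $\sigma(x)$. It is linear in the wire
  values, so it is a sum of functions of single variables.

  Fix $\tau\in\F_q^s$. Replace every factor $z_e$ of $Q$ by
  $\rho_e(\tau)+\sum_{e'}c_{ee'}z_{e'}$, and call the result $Q_\tau$.
  By~(\ref{eq-short}), $Q_\tau(x)=Q(x)$ whenever $\sigma(x)=\tau$. Hence
  the number of zeros of $Q$ is
  \begin{equation}\label{eq-zeros}
    \sum_\tau\bigl|\{x\in[d]^n:\ \sigma(x)=\tau,\ Q_\tau(x)=0\}\bigr|\ .
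  \end{equation}

  Divide the $R$ coordinates into $b$ blocks of size $2h$. Let
  $\mathcal J$ consist of all $h$-element subsets of single blocks, so
  $|\mathcal J|\le b4^h$. For $J\in\mathcal J$ and $\pi\in(\F_2^a)^J$,
  let
  $$V_{J,\pi}=\{i:\ \pos(i)|_J=\pi\}\ .$$
  For each $J$, these sets partition the variables into parts of size
  at most $2n/2^{ah}$.

  Expand $Q_\tau$ into $\poly(n)$ monomials in the wire values.
  Consider a monomial arising from a product with port $u$. It involves
  at most $k$ variables, each within distance $T$ of $u$. Their
  positions therefore agree with $u$ outside a set of at most
  $kT\le hb$ coordinates. Some block contains at most $h$ of these
  coordinates, so some $J\in\mathcal J$ avoids all of them. The
  monomial then depends only on $V_{J,u|_J}$. Collecting monomials, we
  write $Q_\tau$ as a sum of one function for each set $V_{J,\pi}$.

  Finally, encode every color by $\lceil\log d\rceil$ bits, and read
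  unused bit strings as color $1$. Let $I(x)$ be the number of
  variables whose string is unused. Since $I(x)<q$, it vanishes modulo
  $q$ only if it is zero. Both $\sigma$ and $I$ are sums of functions
  of single $d$-ary variables. So $(\sigma,Q_\tau,I)$ is a sum of
  functions into $\F_q^{s+2}$, one on the bits of each $V_{J,\pi}$.
  With target $(\tau,0,0)$, this is a sum system whose solutions are
  counted by the term $\tau$ of~(\ref{eq-zeros}). \qed
\end{proof}

The parameter $h$ matters. Already for $h=1$ the degree is of order
$R$, which in our application is a power of $\log n$. Raising $h$ to
$\log\log n$ keeps the degree polylogarithmic, while it multiplies the
exponent in the bound on the scopes by $\log\log n$.

\section{Euclidean Distance and Dynamic Programming}
\label{sec-euclid}

We now count the solutions of a sum system with small degree and small
scopes. Its functions are arbitrary and may read very many variables,
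so the argument about monomials from the last section no longer
applies. We use a binary cube together with a projection to a Euclidean
space of much smaller dimension. The following lemma is proved in the
appendix.

\begin{lemma}\label{lem-embed}
  Let $r$ be sufficiently large, let $R=r^2$, and let $T\ge r$ be an
  integer. In time $2^{O(r^3)}$ one can construct a map
  $\varphi:\F_2^R\to\Z^r$ such that:
  \begin{enumerate}
  \item[(i)] $\varphi$ takes at most $(R+1)^r$ values.
  \item[(ii)] If $d_H(u,u')\le T$, then
    $\|\varphi(u)-\varphi(u')\|_2\le7T\sqrt{\ln R}$.
  \item[(iii)] For every $\theta\in\{\pm1\}^r$ and every closed
    interval of length $2t$, the fraction of points $u$ for which
    $\langle\theta,\varphi(u)\rangle$ lies in the interval is at most
    $3(2t/\sqrt r+1)/r$.
  \end{enumerate}
\end{lemma}

\subsection{Solving Sum Systems}

\begin{proposition}\label{prop-sweep}
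  Let $N$ be sufficiently large, let $0<\eps\le1$, and let $D$ be an
  integer with $2^D\ge\log N$. Put
  $$r=\bigl\lceil D^2\log(D/\eps)/\eps^2\bigr\rceil\ ,$$
  and assume $2r^2\le\log N$. Consider a sum system on $N$ variables
  with group $\Gamma$, degree at most $2^D$, and scopes of size at most
  $N/(r^2+1)^r$. Its solutions can be counted deterministically in time
  $|\Gamma|^{O(1)}2^{O(\eps N)}\poly(N)$, where the constants in both
  exponents are absolute.
\end{proposition}
\begin{proof}
  We use the parameters
  $$R=r^2,\quad \Delta=2^D,\quad K=(R+1)^r,\quad
    T=\lceil3r\sqrt D\,\rceil,\quad t=\lceil21T\sqrt{D\ln R}\,\rceil\ ,$$
  and $\mu=2\exp(-9D/2)\le2\Delta^{-6}$. Let $G=\F_2^R$, so
  $|G|^2\le N$, and take $\varphi$ from Lemma~\ref{lem-embed}. Since
  $1/\eps\le r\le\log N$, we can afford any factor $2^{O(N/\log N)}$ in
  the running time. This covers the construction of $\varphi$.

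  By the Chinese remainder theorem, it suffices to count modulo each of
  the $N+1$ smallest primes above $R$. Fix such a prime $p$; it is at
  most $N^2$.

  \medskip\noindent\emph{Step 1: Placing the wires.}
  For every scope $S_v$ and every $i\in S_v$, create a wire carrying
  $x_i$. There are $W\le\Delta N$ wires. We will put all ports of one
  scope into one fiber of $\varphi$.

  Call a fiber \emph{large} if it has at least $|G|/(2K)$ points. By
  Lemma~\ref{lem-embed}(i), the large fibers cover at least half of
  $G$. Give a large fiber $Y$ the quota $2\Delta N|Y|/|G|$. The quotas
  add up to at least $\Delta N$. Each is at least $N/K$, and hence at
  least the size of any scope. Assign the scopes one at a time to large
  fibers that have so far received fewer wires than their quota. Such a
  fiber exists as long as a wire is unassigned, and no fiber receives
  more than twice its quota. Spread the ports evenly within each fiber.
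  Then every position has at most $P=5\Delta N/|G|$ ports.

  Now let the wires carrying $x_i$ form a bundle.
  Lemma~\ref{lem-place} gives them a common source $\pos(i)$. The load
  is at most $15\Delta^2N/|G|^2$, and every position holds at most
  $5N/|G|$ variables.

  \medskip\noindent\emph{Step 2: Shortening the wires.}
  Apply Lemma~\ref{lem-short}. As $T^2/(2R)\ge9D/2$, the syndrome
  $\sigma(x)$ has length
  $$s\le15\mu\Delta^2N\le30N/\log^4N\ .$$
  It is linear in $x$. There are $p^s=2^{O(N/\log N)}$ possible values,
  so we may fix one value $\tau$ and count only the solutions with
  $\sigma(x)=\tau$. For every $x$ with $\sigma(x)=\tau$, wire $e$
  carries
  \begin{equation}\label{eq-y}
    y_e(x)=\rho_e(\tau)+\sum_ic_{ei}x_i\ ,
  \end{equation}
  where $c_{ei}=0$ unless $d_H(\port(e),\pos(i))\le T$.

  Let $\mathcal A$ be the group algebra of $\Gamma\times\F_p^s$ over
  $\F_p$. Its basis elements $[\gamma',\tau']$ multiply by adding their
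  entries. Let $F_v$ be the multilinear polynomial over $\mathcal A$,
  with one variable per wire of $S_v$, that equals $[f_v(y),0]$ at every
  Boolean point $y$. Consider
  \begin{equation}\label{eq-Z}
    Z=\sum_{x\in\{0,1\}^N}[0,\sigma(x)]\prod_vF_v(y(x))\ .
  \end{equation}
  The coefficients of $F_v$ involve only basis elements with second
  entry $0$. So only points with $\sigma(x)=\tau$ contribute to the
  coefficient of $[\gamma,\tau]$ in $Z$. At those points, $y(x)$ is the
  vector of true wire values. Hence this coefficient is the count we
  want, modulo $p$.

  \medskip\noindent\emph{Step 3: Every term has a good direction.}
  Let $\Theta=\{\pm1\}^r$. For $c_{ei}\ne0$, define the set of
  directions in which this read is \emph{long} by
  $$L(e,i)=\bigl\{\theta\in\Theta:\
    |\langle\theta,\varphi(\pos(i))-\varphi(\port(e))\rangle|>t\bigr\}\ .$$
  By Lemma~\ref{lem-embed}(ii), the difference of the two vectors has
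  norm at most $t/(3\sqrt D)$. Hoeffding's inequality therefore gives
  $|L(e,i)|\le\mu|\Theta|$.

  Introduce an indeterminate $\xi_\theta$ for each $\theta\in\Theta$.
  In~(\ref{eq-y}), multiply the term $c_{ei}x_i$ by
  $\prod_{\theta\in L(e,i)}\xi_\theta$. This turns~(\ref{eq-Z}) into a
  polynomial $Z(\xi)$ over $\mathcal A$ with $Z(1,\dots,1)=Z$. The
  product $\prod_vF_v$ is multilinear in the $W$ wires. So $Z(\xi)$ has
  degree at most $W$ in each indeterminate, and total degree at most
  $\mu|\Theta|W$. By averaging, every monomial of $Z(\xi)$ has degree
  at most
  $$m=\lfloor\mu W\rfloor\le2N/\log^5N$$
  in some $\xi_\theta$. It is therefore enough to compute
  $Z(\xi)\bmod\xi_\theta^{m+1}$ for each $\theta$: every nonzero
  coefficient of $Z(\xi)$ appears in at least one of these truncations.

  \medskip\noindent\emph{Step 4: Removing the long reads.}
  Fix $\theta$, and calculate modulo $\xi_\theta^{m+1}$. In every term
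  $c_{ei}x_i$ with $\theta\in L(e,i)$, replace $x_i$ by a new
  indeterminate $X_i$. The summand of $Z(\xi)$ becomes a polynomial
  $$\Pi(x)=\sum_\beta\Pi_\beta(x)X^\beta\ ,\qquad
    \Pi_\beta(x)\in\mathcal A[\xi]/(\xi_\theta^{m+1})\ .$$
  Each occurrence of an $X_i$ comes with a factor $\xi_\theta$. So only
  monomials $X^\beta$ of degree at most $m$ survive, both here and in
  all partial products. Substituting $X=x$ gives
  $$Z(\xi)\equiv\sum_{|\beta|\le m}\ \sum_xx^\beta\,\Pi_\beta(x)
    \pmod{\xi_\theta^{m+1}}\ .$$
  There are at most $(N+1)^m=2^{O(N/\log N)}$ choices of $\beta$. For
  each of them, the inner sum is the coefficient of $X^\beta$ in
  \begin{equation}\label{eq-dp}
    \sum_xx^\beta\,\Pi(x)\ .
  \end{equation}

  \medskip\noindent\emph{Step 5: Dynamic programming.}
  Call $\langle\theta,\varphi(u)\rangle$ the \emph{height} of position
  $u$, and sort the variables by the height of their positions. All
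  ports of a scope $S_v$ have the same height $H_v$, since they lie in
  one fiber. The summand in~(\ref{eq-dp}) is the product of
  $x^\beta[0,\sigma(x)]$ and one factor per scope. The former is a
  product of functions of single variables. After Step~4, the factor of
  $S_v$ depends only on variables with height in $[H_v-t,H_v+t]$. These
  variables are consecutive. By Lemma~\ref{lem-embed}(iii), their
  number is at most
  $$w=\Bigl\lceil\frac{15N}{r}\Bigl(\frac{2t}{\sqrt r}+1\Bigr)\Bigr\rceil
     =O\Bigl(ND\sqrt{\frac{\log r}{r}}\Bigr)=O(\eps N)\ ,$$
  where we used $\log r=O(\log(D/\eps))$.

  Process the variables in sorted order, keeping one partial sum for
  each assignment to the last $w$ variables. Multiply in each factor as
  soon as all its variables have been reached, and sum out a variable
  when it leaves the window. Evaluating one $F_v$ takes
  $2^{N/K}\poly(N)\le2^{\eps N}\poly(N)$ additions and multiplications.
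  So~(\ref{eq-dp}) is computed with $2^{O(\eps N)}\poly(N)$ operations
  on polynomials. Each polynomial has at most
  $$|\Gamma|\,p^s\,(W+1)^{2^r}(N+1)^m=|\Gamma|\,2^{O(N/\log N)}$$
  coefficients in $\F_p$, because $\Delta\le2^r\le2^{\sqrt{\log N}}$.
  An operation takes time polynomial in this number. The loops over
  $p$, $\tau$, $\theta$ and $\beta$ contribute a further factor
  $2^{O(N/\log N)}$. \qed
\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[of Theorem~\ref{thm-main}]
  We prove the time bound $d^{C\eps n}$, with an absolute constant
  $C\ge1$, under~(\ref{eq-range}) and in the wider range
  $(\log n)^{-2/9}\le\eps\le1$. The theorem follows by applying this to
  $\eps/C$ and adjusting $c_k$ and $n_k$. Throughout, $n$ is large in
  terms of $k$. Set
  $$h=\lceil\ell\rceil,\qquad D=3h,\qquad
    r=\Bigl\lceil\frac{D^2\log(D/\eps)}{\eps^2}\Bigr\rceil,$$
  $$a=\Bigl\lceil\frac{1+r\log(r^2+1)}{h}\Bigr\rceil,\qquad
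    b=\Bigl\lfloor\frac{\log n}{4ah}\Bigr\rfloor,\qquad R=2hb\ .$$
  Then $a=O(\ell\log^2(\ell/\eps)/\eps^2)$, and both $a$ and $r$ are
  $O(\ell^3(\log n)^{4/9})$. It follows that $2r^2\le\log n$, that
  $b\ge1$, and that $4^{aR}\le n$. Moreover,
  \begin{equation}\label{eq-R}
    R\ \ge\ \frac{\log n}{4a}
    \ =\ \Omega\Bigl(\frac{\eps^2\log n}{\ell\log^2(\ell/\eps)}\Bigr)\ ,
    \qquad\text{and hence}\qquad R\ge\sqrt{\log n}\ .
  \end{equation}

  By~(\ref{eq-range}) we have $d=n^{o(1)}$. Corollary~\ref{cor-sparse}
  yields $2^{O(n/\log n)}$ polynomials with $B\le n$ and
  $\log B\le2k(\log d+\ell)+O_k(1)$. Apply
  Proposition~\ref{prop-reduce} to each. By~(\ref{eq-range})
  and~(\ref{eq-R}), we have $\log d=O(c_kR)$ and $\ell=o(R)$. So if
  $c_k$ is small enough,
  $$s_0=12kBn\exp(-R/(32k^2))\le n/\log^2n\ .$$
  In total we obtain $2^{O(n/\log n)}$ sum systems on
  $N=n\lceil\log d\rceil$ variables, with groups of order
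  $2^{O(n/\log n)}$. Their numbers of solutions add up to the number of
  satisfying assignments.

  Since $b\le\log n\le2^h$, each system has degree at most
  $b4^h\le2^D$. By the choice of $a$, its scopes have size at most
  $2N/2^{ah}\le N/(r^2+1)^r$. Also $2^D\ge\log^3n\ge\log N$ and
  $2r^2\le\log N$. Thus Proposition~\ref{prop-sweep} applies, and the
  total time is $2^{O(n/\log n)}2^{O(\eps N)}=d^{O(\eps n)}$. \qed
\end{proof}

\section{Conclusion and Open Problems}

The range of Theorem~\ref{thm-main} is determined by the way the two
propositions fit together. Proposition~\ref{prop-reduce} needs words of
length $R$ proportional to $\log d$. It produces degree $2^D$, with $D$
of order $\log\log n$, and scopes containing a $1/K$ fraction of the
variables, with $\log K$ of order $D\log n/R$.
Proposition~\ref{prop-sweep} needs $\log K$ to exceed $D^2\log^2D$. If
$\log K=\omega(D)$ were enough, we would reach every $d=n^{o(1)}$. We
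leave open the following question.

\begin{quotation}
  \em Can $(d,k)$-CSP be solved in time $d^{o(n)}$ for all
  $d=n^{o(1)}$, or even for $d=n$?
\end{quotation}

For arity $2$, the case $d=n$ is the $n\times n$ clique problem, whose
status after the refutations is discussed by Molter~\cite{Molter26}.

\begin{thebibliography}{99}

\bibitem{ALPPW26} J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams.
  Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

\bibitem{AW17} J.~Alman and R.~Williams. Probabilistic rank and matrix
  rigidity. In \emph{STOC}, 2017.

\bibitem{Claude26} Claude (Anthropic). A $2^{o(n)}$ time algorithm for
  3-SAT. Hexagon preprint 2610.00577, 2026.

\bibitem{dantsin} E.~Dantsin, A.~Goerdt, E.~A. Hirsch, R.~Kannan,
  J.~Kleinberg, C.~Papadimitriou, P.~Raghavan, and U.~Sch\"oning. A
  deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local
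  search. \emph{Theoret. Comput. Sci.}, 289:69--83, 2002.

\bibitem{DHMTW14} H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman, and
  M.~Wahl\'en. Exponential time complexity of the permanent and the
  Tutte polynomial. \emph{ACM Trans. Algorithms}, 10(4), 2014.

\bibitem{Erdos45} P.~Erd\H{o}s. On a lemma of Littlewood and Offord.
  \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{Fischer26} N.~Fischer. The hyperclique hypothesis is false.
  arXiv:2611.03880, 2026.

\bibitem{Gaspers26} S.~Gaspers. A refutation of \#ETH via Ring CSPs,
  and its algorithmic consequences. arXiv:2612.34699, 2026.

\bibitem{HHMMSS16} T.~Hertli, I.~Hurbain, S.~Millius, R.~A. Moser,
  D.~Scheder, and M.~Szedl\'ak. The PPSZ algorithm for constraint
  satisfaction problems on more than two colors. In \emph{CP}, 2016.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems
  have strongly exponential complexity? \emph{J. Comput. System Sci.},
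  63:512--530, 2001.

\bibitem{Liu18} S.~Liu. Chain, generalization of covering code, and
  deterministic algorithm for $k$-SAT. In \emph{ICALP}, 2018.
  arXiv:1804.07901.

\bibitem{LRV13} A.~Louis, P.~Raghavendra, and S.~Vempala. The
  complexity of approximating vertex expansion. In \emph{FOCS}, 2013.

\bibitem{Majdoddin26} R.~Majdoddin. Lowered crossover points of
  Anthropic's subexponential 3-SAT algorithm. arXiv:2610.41622, 2026.

\bibitem{MP26} N.~Mazor and R.~Pass. Counting from geographic
  information retrieval: An elementary refutation of ETH. ECCC
  TR26-347, 2026.

\bibitem{Molter26} H.~Molter. Running-time lower bounds under
  $\mathrm{FPT}\ne\mathrm{W}[1]$. arXiv:2611.26080, 2026.

\bibitem{MS11} R.~A. Moser and D.~Scheder. A full derandomization of
  Sch\"oning's $k$-SAT algorithm. In \emph{STOC}, 2011. arXiv:1008.4067.

\bibitem{OpenAI26} OpenAI. The Exponential Time Hypothesis is false.
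  Preprint, github.com/openai/math, revised October 25, 2026.

\bibitem{Scheder10} D.~Scheder. Using a skewed Hamming distance to
  speed up deterministic local search. arXiv:1005.4874, 2010.

\bibitem{Schoening99} U.~Sch\"oning. A probabilistic algorithm for
  $k$-SAT and constraint satisfaction problems. In \emph{FOCS}, 1999.

\bibitem{Traxler08} P.~Traxler. The time complexity of constraint
  satisfaction. In \emph{IWPEC}, 2008.

\end{thebibliography}

\appendix

\section{Constructing the Embedding}

\begin{proof}[of Lemma~\ref{lem-embed}]
  We first show that there are vectors $v_1,\dots,v_R\in\{\pm1\}^r$
  with two properties:
  \begin{enumerate}
  \item[(a)] Every signed sum of at most $T$ of them, with distinct
    indices, has squared norm at most $12T^2\ln R$.
  \item[(b)] For every $\theta\in\{\pm1\}^r$, at least $R/8$ indices
    $i$ satisfy $|\langle\theta,v_i\rangle|\ge\sqrt r/2$.
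  \end{enumerate}
  Choose the vectors independently and uniformly at random.

  For (a), fix a signed sum $y$. Its coordinates are independent, and
  each is a sum of at most $T$ random signs. With $g$ a standard
  Gaussian,
  $$\mathbf E\exp\Bigl(\frac{y_j^2}{4T}\Bigr)
    =\mathbf E\exp\Bigl(\frac{g\,y_j}{\sqrt{2T}}\Bigr)
    \le\mathbf E\exp(g^2/4)=\sqrt2\ .$$
  By Markov's inequality, $\|y\|_2^2>12T^2\ln R$ has probability at
  most $2^{r/2}R^{-3T}$. There are at most $(2R+1)^T$ signed sums, and
  $r\le T$. So (a) fails with probability at most
  $(\sqrt2\,(2R+1)/R^3)^T<1/2$.

  For (b), fix $\theta$. The random variable
  $\langle\theta,v_i\rangle^2$ has mean $r$ and second moment at most
  $3r^2$. By the Paley--Zygmund inequality, it is at least $r/4$ with
  probability at least $3/16$. By Hoeffding's inequality and a union
  bound over $\theta$, property (b) fails with probability at most
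  $2^r\exp(-R/128)<1/2$.

  Suitable vectors therefore exist. We find them by trying all $2^{rR}$
  choices, and testing each takes time $2^{O(R)}$. Define
  $$\varphi(u)=\sum_{i=1}^R(-1)^{u_i}v_i\ .$$
  Each coordinate of $\varphi$ takes at most $R+1$ values, which
  gives~(i). If $d_H(u,u')\le T$, then $\varphi(u)-\varphi(u')$ is
  twice a signed sum as in~(a). Since $2\sqrt{12}<7$, this gives~(ii).

  For (iii) we use the argument of Erd\H{o}s~\cite{Erdos45}. For a
  uniformly random $u$, the number $\langle\theta,\varphi(u)\rangle$ is
  a sum of the terms $|\langle\theta,v_i\rangle|$ with independent
  random signs. Fix all signs except those of the $M\ge R/8$ terms
  in~(b). Changing a free sign from minus to plus raises the sum by at
  least $\sqrt r$. So the sign patterns whose sum lies in a given
  half-open interval of length $\sqrt r$ form an antichain. By
  Sperner's theorem, their probability is at most
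  $2^{-M}\binom{M}{\lfloor M/2\rfloor}\le1/\sqrt M\le3/r$. A closed
  interval of length $2t$ is covered by at most $2t/\sqrt r+1$ such
  intervals. \qed
\end{proof}

\end{document}
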